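\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\D{\mathrm{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\op{\mathrm{op}}
\def\Tr{\operatorname{Tr}}
\def\spn{\operatorname{span}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\sX{\mathsf{X}}
\def\sU{\mathsf{U}}
\def\sW{\mathsf{W}}
\def\X{\mathbf{X}}
\def\B{\mathbf{B}}
\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
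\def\bw{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\1{\mathbf{1}}
\def\beps{\boldsymbol{\varepsilon}}
\def\btheta{\boldsymbol{\theta}}
\def\bnu{\boldsymbol{\nu}}
\def\bzeta{\boldsymbol{\zeta}}
\newcommand{\toW}{\xrightarrow{W_2}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\title[A short proof of the mean-field limit of multi-pass SGD]
{A short proof of the dynamical mean-field limit of multi-pass Stochastic
Gradient Descent in multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fan and Wang proved that multi-pass Stochastic Gradient Descent (SGD) in a
high-dimensional multi-index model, with batch size $\kappa\asymp n^\alpha$ and
$\alpha<1$, converges almost surely to a system of dynamical mean-field
equations driven by a Poisson process. They obtained the same limit, with a
Brownian driver, for the Stochastic Modified Equation. Their proof passes through
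a second mean-field system in discrete time and a Poissonized version of SGD.

We prove the same theorem, together with existence and uniqueness of the limit,
without either of these objects. By Gaussian integration by parts, the mean-field
processes solve the original learning dynamics with the data matrix replaced
by a fixed bounded operator. One Euler estimate then applies both to the
algorithm and to its limit, and no response function is ever discretized.
Apart from classical tools, the only outside input is the state evolution theorem
that the original proof also uses.
\end{abstract}

\maketitle

\section{Introduction}

When Stochastic Gradient Descent (SGD) \cite{RM51} makes several passes over a
training set, its iterates become correlated with the samples it is about to
revisit. In high dimensions these correlations survive in the limit as memory
terms, which are described by dynamical mean-field theory (DMFT) \cite{SZ82}.

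Consider $n$ samples $\x_i\in\R^d$ with multi-index labels
$y_i=\sigma^*(\x_i^\top\btheta^*,\eps_i)$, and the empirical risk
\begin{equation}\label{eq:risk}
\sum_{i=1}^n L\big(\sigma(\x_i^\top\btheta),y_i\big)+\sum_{j=1}^d G(\theta_j),
\qquad \btheta=[\theta_1,\ldots,\theta_d]^\top\in\R^{d\times k}.
\end{equation}
Fan and Wang \cite{FW26} identified the limit of mini-batch SGD on this risk as
$n,d\to\infty$ proportionally, and also the limit of its diffusion approximation,
the Stochastic Modified Equation (SME). The purpose of this paper is to give a
simpler proof of their theorem. We refer throughout to the version of
\cite{FW26} that allows unbounded loss gradients.

\subsection{Summary of results}

We keep the hypotheses and conclusions of \cite{FW26}: non-Gaussian data,
loss gradients of linear growth, every $\alpha\in[0,1)$, every time horizon,
and almost sure convergence in Wasserstein-2 for both SGD and SME. The proof has
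three steps.

\begin{enumerate}[1.]
\item \emph{The limit solves the same equation as the algorithm.}
There is a bounded operator $\sX$ between two $L^2$ spaces, not depending on the
loss or the learning rate, such that the DMFT process satisfies
\[\theta^t=\theta^0-\sX^\top\int_0^t\frac{\bar\eta^s}{\bar\kappa}
f(\sX\theta^s,\sX\theta^*,\eps)\,\d z^s-\int_0^t\bar\eta^s g(\theta^s)\,\d s.\]
Here $f$ and $g$ are the gradients of the loss and the regularizer, and $z$ is the
sampling noise. This equation is Lipschitz and has no memory kernels
(Appendix \ref{app:fixed}).

\item \emph{Finitely many steps.} A computation that uses a fixed number of
products with the data matrix $\X$ converges to the same computation run with
$\sX$. This is a reformulation of state evolution for Approximate Message Passing
(AMP). It applies in particular to an Euler scheme with fixed step $\delta$
(Appendix \ref{app:discrete}).

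\item \emph{One Euler estimate.} SGD, SME, and the limit all obey the upper bound
in It\^o's isometry, the first two almost surely up to a vanishing error.
A single Gr\"onwall argument therefore places each of them within
$O(\sqrt\delta)$ of its Euler scheme (Appendix \ref{app:euler}).
\end{enumerate}

\subsection{Related literature and technical innovations}

Celentano, Cheng, and Montanari \cite{CCM21} derived the DMFT limit of gradient
flow by discretizing time, reducing to AMP as in \cite{CMW20}, and showing that the
discrete correlation and response kernels converge to a continuous fixed point.
This route is followed in \cite{FKLLS25} for Langevin dynamics and in
\cite{FW26} for SGD and SME. Nishiyama and Imaizumi \cite{NI26} use it for SME,
obtaining convergence in probability on a horizon that is in general short.
Discrete-time DMFT limits are proved in \cite{GTMKZ24,Han25,DGPZ26}. We know of no
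earlier proof of the SGD theorem other than that of \cite{FW26}.

The representation of a large random matrix as a Gaussian map plus an adjoint
is not new. It appears in the operator notation for Tensor Programs
\cite{YL23,YYZH23}, for deep linear networks in \cite{CCFF22}, and in a
basis of trees in \cite{JP24}. The formulations closest to ours, with isonormal
maps between fixed Hilbert spaces, are those of Chaintron, Chizat, and Maass
\cite{ChChM26} and of \cite{MU26}, both for neural networks. The former also
relates the adjoint to DMFT response terms by Gaussian integration by parts.

The simplifications in this paper are the following.

\begin{itemize}
\item \emph{No discrete DMFT system.} We integrate by parts once, directly in
the continuous-time stochastic Volterra equations. After that the response
functions play no role, and the limit $\delta\to0$ uses only the boundedness
of $\sX$.

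\item \emph{A fixed coupling.} Existence and uniqueness still rest on a Picard
iteration, as in \cite{CCM21,FW26}. But the isometries defining $\sX$ couple all
Gaussian processes at once, so the iteration runs in a normed space. One
exponential weight replaces the envelope functions.

\item \emph{No Poissonization.} We write SGD and SME as one recursion with
i.i.d.\ sample weights and expand its squared norm one step at a time. Only
second and fourth moments of scalar linear forms are needed.
\end{itemize}

From \cite{FW26}, which builds on \cite{PPAP25}, we keep the martingale
decomposition of a squared norm, the comparison with sampling with replacement,
and the leave-one-out bound. The Gaussian perturbation that removes degenerate
covariances from state evolution is taken from \cite{BMN20}.

\subsection*{Notational conventions}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the
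operator norm, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. Functions act on matrices row
by row, and $\z\odot\bF$ is $\bF$ with row $i$ multiplied by $z_i$. An array
\emph{converges in $W_p$} to a random vector if the empirical law of its rows
does so in Wasserstein-$p$ distance; this includes weak convergence. Limits are
taken along $n\to\infty$ with $d=d(n)$. The horizon $T>0$ is arbitrary and fixed.
Constants in $\lesssim$ may depend on $T$ and the model, but not on $n,d,\delta$.

\section{Main results}

\subsection{Model and dynamics}

Let $\X\in\R^{n\times d}$ have rows $\x_i$, let $\btheta^*\in\R^{d\times k^*}$,
and let $\beps=(\eps_1,\ldots,\eps_n)$. Put
\[f(\xi,w^*,\eps)=L'\big(\sigma(\xi),\sigma^*(w^*,\eps)\big)\nabla\sigma(\xi),
\qquad g=\nabla G,\]
and abbreviate $f(\X\btheta)=f(\X\btheta,\X\btheta^*,\beps)\in\R^{n\times k}$.
The gradient of \eqref{eq:risk} is $\X^\top f(\X\btheta)+g(\btheta)$.
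Both dynamics below start from $\btheta^0$, and their noise is independent of
$(\X,\btheta^0,\btheta^*,\beps)$.

\medskip
{\bf SGD.} With independent uniform subsets $S^\ell\subset[n]$ of size $\kappa$,
\begin{equation}\label{eq:SGD}
\bar\btheta^{\ell+1}=\bar\btheta^\ell-\eta^\ell\Big(\frac1\kappa
\X^\top\big(\1_{S^\ell}\odot f(\X\bar\btheta^\ell)\big)
+\frac1n g(\bar\btheta^\ell)\Big),
\qquad \btheta^t=\bar\btheta^{\lfloor tn^{1-\alpha}\rfloor}.
\end{equation}

\begin{asp}[Batch size and learning rate]\label{asp:SGD}
For some $\alpha\in[0,1)$, $\bar\kappa>0$, and Lipschitz function
$t\mapsto\bar\eta^t$, we have $\kappa/n^\alpha\to\bar\kappa$ and
$\eta^{\lfloor tn^{1-\alpha}\rfloor}/n^\alpha\to\bar\eta^t$ uniformly on $[0,T]$.
\end{asp}

{\bf SME.} With a standard Brownian motion $\B$ in $\R^n$,
\begin{equation}\label{eq:SME}
\d\btheta^t=-\bar\eta^t\big(\X^\top f(\X\btheta^t)+g(\btheta^t)\big)\d t
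+\frac{\bar\eta^t}{\sqrt{\bar\kappa}}\,\X^\top\big(\d\B^t\odot f(\X\btheta^t)\big).
\end{equation}

\subsection{Model assumptions}

Assumption \ref{asp:SGD} and the next two assumptions are those of \cite{FW26},
and they are in force throughout.

\begin{asp}[Data]\label{asp:data}\leavevmode
\begin{enumerate}[(a)]
\item $n/d\to\gamma\in(0,\infty)$, and $k,k^*$ are fixed.
\item The entries of $\X$ are independent, with $\E x_{ij}=0$, $\E x_{ij}^2=1/d$,
and $\E|x_{ij}|^p\le C_pd^{-p/2}$ for every $p\ge3$.
\item $(\btheta^0,\btheta^*,\beps)$ is independent of $\X$. Almost surely,
$(\btheta^0,\btheta^*)\to(\theta^0,\theta^*)$ and $\beps\to\eps$ in every $W_p$.
Both limits have moment generating functions that are finite near $0$.
\end{enumerate}
\end{asp}

\begin{asp}[Loss and regularizer]\label{asp:fg}
The functions $f$ and $g$ are $C^2$, with bounded first and second derivatives.
\end{asp}

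\subsection{Definitions of the DMFT limit processes}

For SGD, let $z$ be a Poisson process of rate $\bar\kappa$. For SME, let
$z^t=\bar\kappa t+\sqrt{\bar\kappa}\,b^t$ with $b$ a standard Brownian motion.
In an integral against $\d z$, the integrand is always replaced by a predictable
process equal to it $\d t\otimes\d\P$-almost everywhere. The choice does not
matter, and for a c\`adl\`ag integrand one may take its left limits.

The limit is specified by a deterministic tuple
$(C_\theta,R_\theta,C_f,R_f,R_f^*,\Gamma)$. The kernels $C_\theta$ and $C_f$ are the
covariances of centered Gaussian processes $(\{w^t\},w^*)$ and $\{u^t\}$, with
$w^t,u^t\in\R^k$ and $w^*\in\R^{k^*}$. The inputs $(\theta^0,\theta^*)$, $\eps$,
$(w,w^*)$, $u$, $z$ are independent. The remaining entries are matrices
$R_\theta^{t,s},\Gamma^t\in\R^{k\times k}$ and $R_f^{t,*}\in\R^{k\times k^*}$,
and linear maps $R_f^t:L^4([0,t],\R^k)\to\R^k$. We collect the memory terms as
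\[V^t(y)=\int_0^t\frac{\bar\eta^s}{\bar\kappa}R_\theta^{t,s}y^s\,\d z^s,
\qquad \Lambda^t(x,x^*)=\Gamma^tx^t+R_f^t(x)+R_f^{t,*}x^*,\]
acting column by column on matrices. Write $F^t,J^t,J_*^t$ for the values of
$f,\D_\xi f,\D_{w^*}f$ at $(\xi^t,w^*,\eps)$. The DMFT processes and their
responses are defined by
\begin{align}
\theta^t&=\theta^0-\int_0^t\bar\eta^q\big(\gamma\Lambda^q(\theta,\theta^*)
+g(\theta^q)\big)\d q+\sqrt\gamma\,u^t,\label{eq:theta}\\
r_\theta^{t,s}&=\1_{t\ge s}\Id-\int_0^t\bar\eta^q\big(\gamma
\Lambda^q(r_\theta^{\cdot,s},0)+\D g(\theta^q)r_\theta^{q,s}\big)\d q,
\label{eq:rtheta}\\
\xi^t&=w^t-V^t(F),\label{eq:xi}\\
r_f^t(x)&=-J^tV^t\big(r_f(x)+Jx\big),\qquad
r_f^{t,*}=J_*^t-J^tV^t(r_f^{\cdot,*}),\label{eq:rf}
\end{align}
where $x\in L^4([0,T],\R^k)$ is deterministic. With
$h^t=\int_0^t(\bar\eta^s/\bar\kappa)F^s\,\d z^s$, the tuple is a
\emph{fixed point} if
\begin{gather}
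C_\theta^{t,s}=\E[\theta^t\otimes\theta^s]\quad(t,s\in[0,T]\cup\{*\}),\qquad
R_\theta^{t,s}=\E r_\theta^{t,s},\label{eq:fp1}\\
C_f^{t,s}=\E[h^t\otimes h^s],\qquad R_f^t(x)=\E r_f^t(x),\qquad
R_f^{t,*}=\E r_f^{t,*},\qquad \Gamma^t=\E J^t.\label{eq:fp2}
\end{gather}
Up to notation, this is the system of \cite[Section 2.3]{FW26}.

\begin{defi}\label{def:adm}
A tuple is \emph{$K$-admissible} if the following hold.
\begin{enumerate}[(i)]
\item On $\{0,*\}$, $C_\theta$ is the second moment matrix of
$(\theta^0,\theta^*)$. Also $\Tr C_\theta^{t,t}\le K$ and $\Tr C_f^{t,t}\le Kt$.
\item $R_\theta$, $R_f^*$, $\Gamma$, and each $t\mapsto R_f^t(x)$ are measurable,
$R_\theta^{t,s}=0$ for $t<s$, and
\[\|R_\theta^{t,s}\|^2,\ \|R_f^{t,*}\|^2,\ \|\Gamma^t\|^2\le K,\qquad
\|R_f^t(x)\|^2\le K\int_0^t\|x^s\|^2\d s.\]
\item There is a finite partition $[0,d_1),\ldots,[d_l,T]$ such that, for $t,t'$ in
the same interval and $s\le t,t'$,
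\[\E\|w^t-w^{t'}\|^2,\ \E\|u^t-u^{t'}\|^2,\
\|R_\theta^{t,s}-R_\theta^{t',s}\|^2\le K|t-t'|.\]
\end{enumerate}
It is \emph{admissible} if this holds for some $K$, and \emph{continuous} if the
partition can be taken to be trivial.
\end{defi}

By (iii) and Kolmogorov's criterion, $u$ and $w$ have c\`adl\`ag versions. By (ii),
$R_f^t$ is integration against an $L^2$ kernel, so $\Lambda^t$ commutes with
expectations and integrals.

\begin{thm}\label{thm:fixed}
For both choices of $z$:
\begin{enumerate}[(a)]
\item For every admissible tuple, \eqref{eq:theta}--\eqref{eq:rf} have unique
adapted c\`adl\`ag solutions.
\item There is exactly one admissible fixed point, and it is continuous.
\end{enumerate}
\end{thm}

\begin{remark}
The space $\cS(T,C_0)$ of \cite[Definition A.1]{FW26} is given by the same
conditions, with $K$ replaced by bounded envelope functions that are at least
$C_0$ when $C_0\ge1$. The one exception is $\Gamma$, which is required there to
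obey the bound on $\D_\xi f$; this is automatic at a fixed point.
So every element of $\cS(T,C_0)$ is admissible, and our fixed point lies in the
continuous subspace $\cS^{\mathrm{cont}}(T,C_0)$ for all large $C_0$. Thus
Theorem \ref{thm:fixed} contains \cite[Theorem 2.6]{FW26}, and the two papers
have the same limit processes.
\end{remark}

\subsection{Convergence to the limit processes}

The next statement is the main theorem of Fan and Wang
\cite[Theorem 2.7]{FW26}. The uniformity in time is a by-product of our proof.

\begin{thm}\label{thm:main}
Let $\btheta^t$ be the SGD process \eqref{eq:SGD} or the SME process
\eqref{eq:SME}. Let $\theta,\xi,w^*$ be given by the fixed point of Theorem
\ref{thm:fixed} for the corresponding $z$. Then almost surely, for every $m\ge1$
and uniformly in $t_1,\ldots,t_m\in[0,T]$,
\begin{align*}
(\btheta^{t_1},\ldots,\btheta^{t_m},\btheta^*)
&\toW(\theta^{t_1},\ldots,\theta^{t_m},\theta^*),\\
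(\X\btheta^{t_1},\ldots,\X\btheta^{t_m},\X\btheta^*,\beps)
&\toW(\xi^{t_1},\ldots,\xi^{t_m},w^*,\eps).
\end{align*}
\end{thm}

\subsection{Operator form of the limit}\label{sec:operator}

Let $\Omega_\theta$ be a probability space generated by $(\theta^0,\theta^*)$ and
two i.i.d.\ standard Gaussian sequences, all independent. Let $\Omega_\xi$ be
generated in the same way by $\eps$, $z$, and two further Gaussian sequences.
Give $\Omega_\xi$ the augmented filtration $\cF_t$ generated by $\eps$, all of its
Gaussian variables from these sequences, and $\{z^s\}_{s\le t}$.

The spaces $\cH_\theta=L^2(\Omega_\theta)$ and $\cH_\xi=L^2(\Omega_\xi)$ are
separable. Send an orthonormal basis of each to the first Gaussian sequence of the
other. This defines linear isometries
\[\sW:\cH_\theta\to\cH_\xi,\qquad \sU:\cH_\xi\to\cH_\theta,\]
whose ranges consist of centered, jointly Gaussian variables. The second Gaussian
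sequences are spare, and are used only in Lemma \ref{lem:transfer}. With
$\dagger$ denoting the adjoint, set
\begin{equation}\label{eq:X}
\sX=\sW+\gamma^{-1/2}\sU^\dagger,\qquad
\sX^\top=\gamma\sX^\dagger=\sqrt\gamma\,\sU+\gamma\sW^\dagger.
\end{equation}
These operators are bounded, and they act coordinatewise on random vectors. The
factor $\gamma$ reflects that the two inner products model averages over $d$ and
over $n$ rows. As for matrices, we write $f(\sX\theta)=f(\sX\theta,\sX\theta^*,\eps)$.

\begin{thm}\label{thm:operator}
At the fixed point, $\theta$ can be realized on $\Omega_\theta$ and $(\xi,w^*)$ on
$\Omega_\xi$ so that $\xi^t=\sX\theta^t$, $w^*=\sX\theta^*$, and
\begin{equation}\label{eq:operator}
\theta^t=\theta^0-\sX^\top\int_0^t\frac{\bar\eta^s}{\bar\kappa}f(\sX\theta^s)\,\d z^s
-\int_0^t\bar\eta^sg(\theta^s)\,\d s.
\end{equation}
\end{thm}

\section{Discussion}

\subsection{Comparison with the original proof}

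The table lists the parts of the proof in \cite{FW26} and what takes their place.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.50\linewidth}|p{0.42\linewidth}}
In \cite{FW26} & Here\\ \hline
Five envelope functions, and a contraction in a coupling metric on Gaussian laws
whose completeness must be checked (Appendix A)
& One exponential weight and a Picard iteration in a norm
(Lemmas \ref{lem:closure}, \ref{lem:contract})\\
A discrete DMFT system with three response processes, matched with AMP by the
chain rule (Appendix B.1)
& The Euler scheme itself, with $\sX$ in place of $\X$ (Lemma \ref{lem:discrete})\\
Embedding of that system, a second contraction, and convergence of its six kernels
(Appendix B.2)
& Two integrations by parts (Appendix \ref{sec:ibp})\\
Poisson clocks for all $\binom n\kappa$ batches, vector martingale bounds of all
orders, an intermediate process, a time change, and a parallel argument for SME
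(Appendix C)
& One scalar martingale (Lemma \ref{lem:ito}), and one Euler estimate shared by
SGD, SME, and the limit (Lemma \ref{lem:euler})
\end{tabular}
\end{center}

\subsection{Results used without proof}

No result of \cite{FW26} is used. Like \cite{FW26} and \cite{NI26}, we rely on the
theorem of Wang, Zhong, and Fan \cite{WZF24} for a fixed number of AMP iterations,
stated below as Theorem \ref{thm:amp}. We need it only for globally Lipschitz
nonlinearities and nonsingular covariances. The other inputs are textbook
stochastic analysis and the inequalities listed in Appendix \ref{app:ineq}.

\section{Conclusion}

The memory terms in the DMFT limit of SGD are the adjoint parts of the two
operators in \eqref{eq:X}. Once this is known, convergence in continuous time
reduces to the usual error bound for an Euler scheme. As in \cite{FW26}, the
argument gives no rate in $n$, and its constants grow with $T$, so it does not
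address long-time behavior.

\appendix

\section{Existence and uniqueness of the DMFT fixed point}\label{app:fixed}

This appendix proves Theorems \ref{thm:fixed} and \ref{thm:operator}.

\subsection{Existence and uniqueness of stochastic processes}

Fix an admissible tuple. By \eqref{eq:kunita} and H\"older's inequality, for
progressive $y$,
\begin{equation}\label{eq:dz}
\Big\|\int_0^ty^s\,\d z^s\Big\|_{L^p}^p\lesssim\int_0^t\|y^s\|_{L^p}^p\,\d s,
\qquad p\in\{2,4\}.
\end{equation}
If $y\in L^4([0,T]\times\Omega)$, then $V^t(y)$ has a c\`adl\`ag version. In the
Poisson case it is a finite sum. In the Brownian case, let $s<t$ lie in one
interval of the partition and split the integral at $s$. Then \eqref{eq:kunita} and
Minkowski's inequality give $\E\|V^t(y)-V^s(y)\|^4\le C_y(\mu(t)-\mu(s))^2$, where
$\mu(t)=t+\int_0^t\|y^q\|_{L^4}^2\d q$. Kolmogorov's criterion applies in the time
variable $\mu(t)$.

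We say that $\tilde y$ has \emph{defect} $\rho$ in an equation $y=\Psi(y)$ if
$\tilde y=\Psi(\tilde y)+\rho$.

\begin{lem}\label{lem:volterra}
Let $H^t:\R^k\to\R^k$ be maps with a common deterministic Lipschitz constant.
\begin{enumerate}[(a)]
\item If $H$ is progressive and $H^\cdot(0)\in L^4([0,T]\times\Omega)$, then
$y^t=H^t(V^t(y))$ has a unique progressive solution in $L^4([0,T]\times\Omega)$.
If $\tilde y$ is in this class and has defect $\rho$, then
\[\|y^t-\tilde y^t\|_{L^p}\lesssim\sup_{s\le t}\|\rho^s\|_{L^p},\qquad p\in\{2,4\}.\]
\item If $H$ and $a$ are deterministic and measurable, and $H^t(0)$ and $a^t$ are
bounded, then $y^t=a^t-\int_0^t\bar\eta^q(\gamma\Lambda^q(y,0)+H^q(y^q))\d q$ has a
unique bounded solution. If $\tilde y$ is bounded and has defect $\rho$, then
\[\|y^t-\tilde y^t\|^2\lesssim\|\rho^t\|^2+\int_0^t\|\rho^s\|^2\d s.\]
\end{enumerate}
The constants depend on the tuple only through the bound on $R_\theta$ in (a), and
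the bounds on $R_f,\Gamma$ in (b). Taking $\tilde y=0$ bounds the solutions.
\end{lem}
\begin{proof}
Let $N=\|\cdot\|_{L^p}^p$ in (a) and $N=\|\cdot\|^2$ in (b). By \eqref{eq:dz} and
Definition \ref{def:adm}(ii), the right side $\Psi$ of either equation satisfies
$N(\Psi(y)^t-\Psi(y')^t)\lesssim\int_0^tN(y^s-y'^s)\d s$. Picard iteration gives a
solution, and Gr\"onwall's inequality gives the rest.
\end{proof}

The Picard iterates also show that solutions depend measurably on their inputs
and parameters, and that their laws are determined by the laws of the inputs.

\begin{proof}[Proof of Theorem \ref{thm:fixed}(a)]
Lemma \ref{lem:volterra}(b), applied path by path, solves \eqref{eq:theta} and
\eqref{eq:rtheta}. Part (a) solves
\begin{equation}\label{eq:F}
F^t=f(w^t-V^t(F),w^*,\eps),
\end{equation}
which is equivalent to \eqref{eq:xi}. It also solves the linearization of
\eqref{eq:F} in a deterministic direction $(x,x^*)$,
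\begin{equation}\label{eq:Fdot}
\dot F^t=J^t\dot\xi^t+J_*^tx^*,\qquad \dot\xi^t=x^t-V^t(\dot F).
\end{equation}
This is equivalent to \eqref{eq:rf} through
\begin{equation}\label{eq:Fdotr}
\dot F^t=J^tx^t+r_f^t(x)+r_f^{t,*}x^*.
\end{equation}
The processes $\xi,r_f(x),r_f^*$ are c\`adl\`ag because $V^t(\cdot)$ is.
Finally, let $\Delta$ be the difference of two adapted c\`adl\`ag solutions of one
of the equations \eqref{eq:xi}--\eqref{eq:rf}, and let $\varsigma$ be the first
time $\|\Delta\|$ exceeds a given level. By \eqref{eq:dz},
$\E[\1_{t<\varsigma}\|\Delta^t\|^2]\lesssim
\int_0^t\E[\1_{s<\varsigma}\|\Delta^s\|^2]\d s$. Hence $\Delta=0$.
\end{proof}

\subsection{Closure and contractivity of the mapping}

A \emph{state} is a pair $Y=(\vartheta,R_\theta)$ with
$\vartheta^t\in\cH_\theta^k$, such that $R_\theta$ and the second moment kernel
$C_\theta$ of $(\vartheta,\theta^*)$ meet their conditions in Definition
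\ref{def:adm} for some $K$. An example is $\vartheta^t\equiv\theta^0$,
$R_\theta=0$. We define $\cT Y$ in two stages.
\begin{enumerate}[1.]
\item Put $w^t=\sW\vartheta^t$ and $w^*=\sW\theta^*$. Solve
\eqref{eq:xi}--\eqref{eq:rf}, and define $C_f,R_f,R_f^*,\Gamma$ by \eqref{eq:fp2}.
\item Put $u^t=-\sU h^t$. Solve \eqref{eq:theta}--\eqref{eq:rtheta}, and set
$\cT Y=(\theta,\E r_\theta)$.
\end{enumerate}
Since $\sW$ and $\sU$ are isometries, $(w,w^*)$ and $u$ have covariances $C_\theta$
and $C_f$. So a fixed point of $\cT$ gives a DMFT fixed point. By
\eqref{eq:Fdotr}, the first stage produces
\begin{equation}\label{eq:Lambda}
\Lambda^t(x,x^*)=\E\dot F^t.
\end{equation}
Below we write $\|(x,x^*)\|_\infty=\sup_s\|x^s\|+\|x^*\|$.

\begin{lem}\label{lem:closure}
The mapping $\cT$ sends states to states. For every $K$ there is $K'$ such that,
starting from a $K$-admissible state, all kernels produced by iterating $\cT$ are
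continuous and $K'$-admissible. Along the iteration,
\begin{equation}\label{eq:apriori}
\|r_\theta^{t,s}\|\le K',\qquad\|F^t\|_{L^4}\le K',\qquad
\|\dot F^t\|_{L^4}+\|\dot\xi^t\|_{L^4}\le K'\|(x,x^*)\|_\infty.
\end{equation}
\end{lem}
\begin{proof}
Let $N_\vartheta(t)=1+\sup_{s\le t}\|\vartheta^s\|_{L^2}^2$. The $L^4$ and $L^2$
norms of a Gaussian vector are comparable. So Lemma \ref{lem:volterra}(a) and
\eqref{eq:dz} give, with constants depending on the state only through
$\sup\|R_\theta\|$,
\begin{equation}\label{eq:stage1}
\|F^t\|_{L^4}^2\lesssim N_\vartheta(t),\qquad
\|\dot F^t\|_{L^4}+\|\dot\xi^t\|_{L^4}\lesssim\|(x,x^*)\|_\infty,\qquad
\|u^t-u^s\|_{L^2}^2\lesssim\int_s^tN_\vartheta(q)\d q.
\end{equation}

Let $A=\max(2,\sqrt K)$, and suppose that
$\|R_\theta^{t,s}\|_\op\le Ae^{\lambda(t-s)}$. At the initial state this holds
for every $\lambda>0$. By \eqref{eq:rf} and \eqref{eq:dz}, with constants that
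depend on $A$ but not on $\lambda$,
\[e^{-2\lambda t}\|r_f^t(x)\|_{L^2}^2\lesssim\int_0^te^{-2\lambda s}
\big(\|r_f^s(x)\|_{L^2}^2+\|x^s\|^2\big)\d s.\]
Gr\"onwall's inequality gives
$\|R_f^t(x)\|^2\lesssim\int_0^te^{2\lambda(t-s)}\|x^s\|^2\d s$. Together with
\eqref{eq:stage1}, this shows that the first stage gives admissible kernels, so the
second stage is defined. It also shows that the integrand in \eqref{eq:rtheta} has
norm at most $C_A\,\omega\,e^{\lambda(q-s)}$, where
$\omega=\sup_{t\ge s}e^{-\lambda(t-s)}\|r_\theta^{t,s}\|_\op<\infty$. The integrand
vanishes for $q<s$. Hence $\omega\le1+C_A\omega/\lambda$, and the choice
$\lambda=2C_A$ gives $\omega\le2\le A$. The assumed bound on $R_\theta$ therefore
holds along the whole iteration. So $r_\theta,R_\theta,R_f,R_f^*,\Gamma$ and the
constants in \eqref{eq:stage1} are uniformly bounded.

Lemma \ref{lem:volterra}(b) now gives
$N_\theta(t)\le C(1+\int_0^tN_\vartheta(q)\d q)$ with a uniform $C$. For any
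$B\ge C$, this preserves the bound $N_\vartheta(t)\le Be^{Ct}$. Thus
$N_\vartheta$ is uniformly bounded too. The increment bounds in Definition
\ref{def:adm}(iii) follow on all of $[0,T]$ from \eqref{eq:stage1}, because the
integrands in \eqref{eq:theta} and \eqref{eq:rtheta} are bounded in $L^2$.
\end{proof}

For two states, write $\Delta$ for the difference of corresponding quantities, and
set
\[D_t(Y_1,Y_2)=\sup_{q\le s\le t}\big(\|\Delta\vartheta^s\|_{L^2}
+\|\Delta R_\theta^{s,q}\|\big).\]

\begin{lem}\label{lem:contract}
If $Y_1,Y_2$ are $K$-admissible, then
$D_t(\cT Y_1,\cT Y_2)^2\le C_K\int_0^tD_s(Y_1,Y_2)^2\d s$.
\end{lem}
\begin{proof}
Write $D_t=D_t(Y_1,Y_2)$. We insert each process of the second system into the
equation of the first, bound its defect using \eqref{eq:apriori}, and apply Lemma
\ref{lem:volterra}.

The defect of $F_2$ in \eqref{eq:F} is
$O(\|\Delta w^t\|+\|(\Delta V^t)(F_2)\|)$, which is $O(D_t)$ in $L^4$. Hence
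$\Delta F^t$ is $O(D_t)$ in $L^4$, and then so are $\Delta\xi^t$, $\Delta J^t$, and
$\Delta J_*^t$. In particular
\begin{equation}\label{eq:du}
\|\Delta u^t\|_{L^2}^2=\|\Delta h^t\|_{L^2}^2\lesssim\int_0^tD_s^2\,\d s.
\end{equation}
The defect of $\dot F_2$ in \eqref{eq:Fdot} is
$O(\|\Delta J^t\|\|\dot\xi_2^t\|+\|\Delta J_*^t\|\|x^*\|
+\|(\Delta V^t)(\dot F_2)\|)$. By Cauchy--Schwarz, this is
$O(D_t\|(x,x^*)\|_\infty)$ in $L^2$. So \eqref{eq:Lambda} gives
$\|\Delta\Lambda^t(x,x^*)\|\lesssim D_t\|(x,x^*)\|_\infty$. For a random input
$(y,y^*)$, apply this to $(\E[\varphi y],\E[\varphi y^*])$ and take the supremum
over unit vectors $\varphi\in\cH_\theta$:
\begin{equation}\label{eq:dLambda}
\|\Delta\Lambda^t(y,y^*)\|_{L^2}\lesssim
D_t\Big(\sup_s\|y^s\|_{L^2}+\|y^*\|_{L^2}\Big).
\end{equation}
By \eqref{eq:du} and \eqref{eq:dLambda}, the defect of $\theta_2$ in
\eqref{eq:theta} has mean square $O(\int_0^tD_s^2\d s)$. The same then holds for
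$\Delta\theta^t$. Finally, since $r_{\theta,2}$ is bounded, its defect in
\eqref{eq:rtheta} is
$O(\int_0^t(\|\Delta\Lambda^q(r_{\theta,2}^{\cdot,s},0)\|+\|\Delta\theta^q\|)\d q)$.
So $\Delta r_\theta^{t,s}$ also has mean square $O(\int_0^tD_q^2\d q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(b)]
For any two states, Lemmas \ref{lem:closure} and \ref{lem:contract} give a constant
$C$ with $D_T(\cT^jY_1,\cT^jY_2)^2\le C^{j+1}/j!$ for all $j$. Taking
$Y_2=\cT Y_1$ shows that every orbit converges uniformly in time, and taking $Y_2$
arbitrary shows that all orbits have the same limit $Y_\infty$. The bounds of
Lemma \ref{lem:closure} pass to the limit, so $Y_\infty$ is a state. By Lemma
\ref{lem:contract} it is fixed by $\cT$. This gives a continuous admissible fixed
point.

Now take any admissible fixed point. Realize its process $u$ in the closed span of
the Gaussian variables on $\Omega_\theta$, and let $\vartheta$ solve
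\eqref{eq:theta}. Then $(\vartheta,R_\theta)$ is a state with kernels
$(C_\theta,R_\theta)$. The kernels of $\cT Y$ depend only on those of $Y$, so they
are constant along the orbit of this state. They therefore equal the kernels of
$Y_\infty$, and they determine the other four entries through \eqref{eq:fp2}.
\end{proof}

\subsection{Gaussian integration by parts}\label{sec:ibp}

We use the Cameron--Martin formula \cite[Chapter 14]{Jan97}. Let $Z$ be in the range
of $\sW$ or $\sU$, and tilt the measure by $\exp(\beta Z-\beta^2\E Z^2/2)$. In law,
this shifts each $Z'$ in that range by $\beta\E[ZZ']$ and leaves the other inputs
unchanged. For square-integrable $Y$, the derivative at $\beta=0$ of the tilted
mean of $Y$ is $\E[ZY]$.

\begin{proof}[Proof of Theorem \ref{thm:operator}]
We work at $Y_\infty$, where $w=\sW\theta$, $w^*=\sW\theta^*$, and $u=-\sU h$.

\medskip
{\bf Step 1: Computing $\sW^\dagger h^t$.} Let $\varphi\in\cH_\theta$. Tilting by
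$Z=\sW\varphi$ shifts $(w,w^*)$ by $\beta(x,x^*)$, where
$x^s=\E[\varphi\theta^s]$ and $x^*=\E[\varphi\theta^*]$. Let $\dot F$ solve
\eqref{eq:Fdot} in this direction. In the shifted equation \eqref{eq:F}, the process
$F+\beta\dot F$ has defect
\[F^t+\beta\dot F^t-f(\xi^t+\beta\dot\xi^t,w^*+\beta x^*,\eps).\]
This is $O(\beta^2)$ in $L^2$, by Taylor's theorem and \eqref{eq:apriori}. By Lemma
\ref{lem:volterra}(a), the tilted mean of $F^t$ is
$\E F^t+\beta\E\dot F^t+O(\beta^2)$. Hence, by \eqref{eq:Lambda},
\[\E[(\sW\varphi)F^t]=\Lambda^t(x,x^*)=\E[\varphi\,\Lambda^t(\theta,\theta^*)].\]
Since $\sW\varphi$ is $\cF_0$-measurable, it is orthogonal to the martingale part of
$h^t$. Therefore
\begin{equation}\label{eq:Wh}
\sW^\dagger h^t=\int_0^t\bar\eta^s\Lambda^s(\theta,\theta^*)\,\d s.
\end{equation}

{\bf Step 2: Computing $\sU^\dagger\theta^t$.} Let $\varphi\in\cH_\xi$. By
\eqref{eq:dz} and the Riesz representation theorem, there is $c\in L^2([0,T],\R^k)$
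with
\[\int_0^T\psi^sc^s\,\d s=-\E\Big[\varphi\int_0^T\psi^s\,\d h^s\Big]\]
for all deterministic scalar $\psi\in L^2([0,T])$, and so also for matrix-valued
$\psi$. Tilting by $Z=\sU\varphi$ shifts $u^t$ by
$-\beta\E[\varphi h^t]=\beta\int_0^tc^s\d s$. Put
$\dot\theta^t=\sqrt\gamma\int_0^tr_\theta^{t,s}c^s\d s$, which is bounded by a
constant. Integrating \eqref{eq:rtheta} against $c^s\d s$ gives
\[\dot\theta^t=\sqrt\gamma\int_0^tc^s\d s-\int_0^t\bar\eta^q
\big(\gamma\Lambda^q(\dot\theta,0)+\D g(\theta^q)\dot\theta^q\big)\d q.\]
So $\theta+\beta\dot\theta$ has defect $O(\beta^2)$ in the shifted equation
\eqref{eq:theta}. By Lemma \ref{lem:volterra}(b),
\[\E[(\sU\varphi)\theta^t]=\E\dot\theta^t
=\sqrt\gamma\int_0^tR_\theta^{t,s}c^s\,\d s=-\sqrt\gamma\,\E[\varphi V^t(F)].\]
That is, $\sU^\dagger\theta^t=-\sqrt\gamma\,V^t(F)$.

\medskip
By Step 2, $\sX\theta^t=w^t-V^t(F)=\xi^t$. Also $\sX\theta^*=w^*$, because
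$\theta^*$ is independent of the range of $\sU$. By \eqref{eq:Wh},
$\sX^\top h^t=-\sqrt\gamma\,u^t+\gamma\int_0^t\bar\eta^s\Lambda^s(\theta,\theta^*)\d s$.
Substituting this in \eqref{eq:theta} gives \eqref{eq:operator}.
\end{proof}

\section{Operator approximation in discrete time}\label{app:discrete}

From now on, probability estimates are conditional on $(\btheta^0,\btheta^*,\beps)$.
Their constants involve these arrays only through empirical moments, which by
Assumption \ref{asp:data}(c) are eventually bounded by deterministic constants.
We therefore treat the arrays as deterministic.

Both dynamics reduce to the recursion
\begin{equation}\label{eq:nu}
\bnu_{\ell+1}=\bnu_\ell-\eta_\ell\Big(\X^\top\big(\bzeta_\ell\odot f(\X\bnu_\ell)\big)
+\tau g(\bnu_\ell)\Big),\qquad\bnu_0=\btheta^0,
\end{equation}
with i.i.d.\ weight vectors $\bzeta_\ell\in\R^n$ whose entries have mean $\tau$.
For SGD, take
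\[\tau=n^{\alpha-1},\qquad\eta_\ell=\eta^\ell/n^\alpha,\qquad
\bzeta_\ell=(n^\alpha/\kappa)\1_{S^\ell},\]
so that $\btheta^t=\bnu_{\lfloor t/\tau\rfloor}$ exactly. For SME, take
\[\eta_\ell=\bar\eta^{\ell\tau},\qquad
\bzeta_\ell=\tau\1-\bar\kappa^{-1/2}(\B^{(\ell+1)\tau}-\B^{\ell\tau}).\]
This is the Euler--Maruyama scheme for \eqref{eq:SME}. For fixed $n$ and fixed data
the coefficients are globally Lipschitz, so the scheme converges uniformly in
probability as $\tau\to0$ \cite[Chapter 10]{KP92}. Choose a deterministic
$\tau=\tau(n)\le1/n$ so small that the uniform error exceeds $1$ with
unconditional probability at most $n^{-2}$. In both cases
$\eta_{\lfloor t/\tau\rfloor}\to\bar\eta^t$ uniformly, and almost surely for large $n$,
\begin{equation}\label{eq:nuclose}
\sup_{t\le T}\|\btheta^t-\bnu_{\lfloor t/\tau\rfloor}\|\le1.
\end{equation}

Now fix $\delta=T/M\le1$ with $M$ an integer. Let $f_\delta$ be $f$ followed by the
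projection onto the ball of radius $1/\delta$ in $\R^k$. Set
\[\ell_j=\lfloor j\delta/\tau\rfloor,\qquad
\hat\z_j=\sum_{\ell_j\le\ell<\ell_{j+1}}\bzeta_\ell,\qquad
\hat z_j=(z^{(j+1)\delta}-z^{j\delta})/\bar\kappa.\]
The matrix and operator Euler schemes start from $\btheta^0$ and $\theta^0$, and are
\begin{align}
\hat\btheta_{j+1}&=\hat\btheta_j-\bar\eta^{j\delta}\Big(\X^\top\big(\hat\z_j\odot
f_\delta(\X\hat\btheta_j)\big)+\delta g(\hat\btheta_j)\Big),\label{eq:eulerX}\\
\hat\theta_{j+1}&=\hat\theta_j-\bar\eta^{j\delta}\Big(\sX^\top\big(\hat z_j
f_\delta(\sX\hat\theta_j)\big)+\delta g(\hat\theta_j)\Big).\label{eq:eulerop}
\end{align}
The goal of this appendix is the following lemma.

\begin{lem}\label{lem:discrete}
Each $\sX\hat\theta_j$ is $\cF_{j\delta}$-measurable. Almost surely,
\[(\hat\btheta_{0:M},\btheta^*)\toW(\hat\theta_{0:M},\theta^*),\qquad
(\X\hat\btheta_{0:M},\X\btheta^*,\beps)\toW(\sX\hat\theta_{0:M},\sX\theta^*,\eps).\]
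\end{lem}

\subsection{Convergence of the sample weights}

\begin{lem}\label{lem:weights}
Almost surely, $(\beps,\hat\z_{0:M-1})\to(\eps,\hat z_{0:M-1})$ in every $W_p$.
\end{lem}
\begin{proof}
Let $Z_i$ be row $i$ of $\hat\z_{0:M-1}$. Its law does not depend on $i$, and its
entries are independent. For SGD they are $n^\alpha/\kappa$ times
$\mathrm{Binomial}(\ell_{j+1}-\ell_j,\kappa/n)$ variables, and for SME they are
Gaussian. In both cases $Z_i\to\hat z_{0:M-1}$ in law and with all moments. So if
$\varphi$ is continuous with polynomial growth, the mean of
$n^{-1}\sum_i\varphi(\eps_i,Z_i)$ tends to $\E\varphi(\eps,\hat z_{0:M-1})$.

Clip $\varphi$ at $\pm n^c$, where $c=(1-\alpha)/4$. We have
$\sum_i\E|\varphi(\eps_i,Z_i)|^p=O(n)$ for every $p$. So clipping changes the mean by
$o(1)$, and almost surely changes no term for large $n$. For SGD, the clipped average
depends on at most $Tn^{1-\alpha}$ independent batches, each of which can change it by
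$O(n^{c+\alpha-1})$. For SME, it depends on $n$ independent rows, each of which can
change it by $O(n^{c-1})$. The squared changes sum to $O(n^{-2c})$ in both cases.
By \eqref{eq:mcdiarmid} and Borel--Cantelli, the average converges almost surely.
Countably many $\varphi$ suffice for convergence in all $W_p$.
\end{proof}

\subsection{Finite programs via AMP}

Let $\ba,\bb$ be arrays with $d$ and $n$ rows and a fixed number of columns, jointly
independent of $\X$. Suppose that they converge almost surely in every $W_p$ to
vectors $a,b$ whose moment generating functions are finite near $0$. The following
is \cite[Theorem 2.21]{WZF24}, specialized to a constant variance profile. Its
hypothesis on $\|\X\|_\op$ holds by \eqref{eq:norm}.

\begin{thm}[Wang, Zhong, and Fan]\label{thm:amp}
Let $\Psi_j,\Phi_j$ be real Lipschitz functions. Define recursively
$y_j=\Psi_j(w_{1:j-1},b)$ and $v_j=\Phi_j(u_{1:j},a)$. Here $u_{1:j}$ and $w_{1:j}$ are
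centered Gaussian vectors, independent of $a$ and $b$ respectively, with
$\E u_ru_s=\gamma\E y_ry_s$ and $\E w_rw_s=\E v_rv_s$. Assume that these covariance
matrices are nonsingular. Let
\begin{align*}
\y_j&=\Psi_j(\bw_{1:j-1},\bb),&
\bu_j&=\X^\top\y_j-\gamma\sum_{r<j}\E[\partial_r\Psi_j(w_{1:j-1},b)]\,\bv_r,\\
\bv_j&=\Phi_j(\bu_{1:j},\ba),&
\bw_j&=\X\bv_j-\sum_{r\le j}\E[\partial_r\Phi_j(u_{1:j},a)]\,\y_r.
\end{align*}
Then for each fixed $j$, almost surely, $(\bu_{1:j},\ba)\toW(u_{1:j},a)$ and
$(\bw_{1:j},\bb)\toW(w_{1:j},b)$.
\end{thm}

Suppose now that $a$ is a function of $(\theta^0,\theta^*)$ and $b$ is a function of
$(\eps,z)$. A \emph{program} is a finite recursion
\begin{equation}\label{eq:program}
y_j=\psi_j(\sX v_1,\ldots,\sX v_{j-1},b),\qquad
v_j=\phi_j(\sX^\top y_1,\ldots,\sX^\top y_j,a),
\end{equation}
where the real functions $\psi_j,\phi_j$ are continuous with at most linear growth.
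Its matrix version $\y_j,\bv_j$ uses $\X,\ba,\bb$ in place of $\sX,a,b$.

\begin{lem}\label{lem:transfer}
For every program and every $j$:
\begin{enumerate}[(a)]
\item $\sW^\dagger y_j\in\spn(v_{1:j-1})$ and $\sU^\dagger v_j\in\spn(y_{1:j})$.
\item Almost surely, $(\X^\top\y_{1:j},\ba)\toW(\sX^\top y_{1:j},a)$ and
$(\X\bv_{1:j},\bb)\toW(\sX v_{1:j},b)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $u_j=\sqrt\gamma\,\sU y_j$ and $w_j=\sW v_j$. These are Gaussian, with the
covariances of Theorem \ref{thm:amp}.

(a) Suppose that $v_j$ is a function of $(u_{1:j},a)$. If $\varphi\perp y_{1:j}$,
then $\sU\varphi$ is centered and independent of $v_j$, so
$\varphi\perp\sU^\dagger v_j$. Thus $\sU^\dagger v_j\in\spn(y_{1:j})$. In the same
way, $\sW^\dagger y_j\in\spn(v_{1:j-1})$ if $y_j$ is a function of $(w_{1:j-1},b)$.
By \eqref{eq:X} and \eqref{eq:program}, both hypotheses hold by induction along
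$y_1,v_1,y_2,\ldots$

(b) {\bf Step 1: A regularized program.} Append spare Gaussian variables $a'_j,b'_j$
to $a,b$, and append independent standard Gaussian columns to $\ba,\bb$. The enlarged
arrays still converge in every $W_p$, by the fourth-moment strong law, and the proof
of (a) still applies. By cutting off and mollifying, choose Lipschitz functions that
converge locally uniformly to $\phi_j,\psi_j$ as $N\to\infty$, with a common linear
growth bound. Add $a'_j/N$ and $b'_j/N$ to them, and call the results
$\phi_j^N,\psi_j^N$.

Consider the program built from these functions. Each $v_j$ and each $y_j$ contains a
new independent Gaussian summand, so the covariances of $u_{1:j}$ and $w_{1:j}$ are
nonsingular. Inductively, $y_j=\Psi_j(w_{1:j-1},b)$ and $v_j=\Phi_j(u_{1:j},a)$ with
$\Psi_j,\Phi_j$ Lipschitz, and
\[\sX^\top y_j=u_j+\gamma\sum_{r<j}\E[\partial_r\Psi_j]\,v_r,\qquad
\sX v_j=w_j+\sum_{r\le j}\E[\partial_r\Phi_j]\,y_r.\]
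Indeed, Stein's lemma gives
$\E[(\sU\varphi)v_j]=\sqrt\gamma\sum_{r\le j}\E[\varphi y_r]\,\E[\partial_r\Phi_j]$
for all $\varphi\in\cH_\xi$. This is the second identity, and the first is proved in
the same way. Substituting the identities in \eqref{eq:program} defines the next
function $\Phi_j$ or $\Psi_{j+1}$. With these functions, the AMP iterates
$\y_j,\bv_j$ of Theorem \ref{thm:amp} are exactly those of the matrix program.
So (b) holds for each regularized program.

\medskip
{\bf Step 2: Removing the regularization.} Let $Z_N,Z_N'$ be random vectors, on spaces
that may vary with $N$, such that the law of $Z_N$ converges in $W_2$ and
$\|Z_N-Z_N'\|_{L^2}\to0$. Then
\begin{equation}\label{eq:continuity}
\|\phi_j^N(Z_N)-\phi_j(Z_N')\|_{L^2}\to0,
\end{equation}
because the difference tends to $0$ in probability and its square is uniformly
integrable. The same holds for $\psi_j$, and along any sequence of indices tending to
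infinity.

By \eqref{eq:continuity}, the boundedness of $\sX$, and induction on $j$, the
variables of the $N$th operator program converge in $L^2$ to those of
\eqref{eq:program}. Now fix an outcome for which Step 1 holds for every $N$ and
$\|\X\|_\op$ stays bounded. If $N=N(n)\to\infty$ slowly enough, the arrays of the
$N(n)$th matrix program converge in $W_2$ to the limits in (b). Apply
\eqref{eq:continuity} to a uniformly chosen row and induct on $j$ again. This shows
that these arrays differ from those of the original matrix program by $o(1)$ in root
mean square, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:discrete}]
Take $a=(\theta^0,\theta^*)$ and $b=(\eps,\hat z_{0:M-1})$, as Lemma
\ref{lem:weights} allows. List the coordinates of
\[\theta^*,\quad\hat\theta_0,\quad\hat z_0f_\delta(\sX\hat\theta_0),\quad
\hat\theta_1,\quad\hat z_1f_\delta(\sX\hat\theta_1),\quad\ldots,\quad\hat\theta_M\]
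in this order, inserting zeros so that the two spaces alternate. Since $f_\delta$ is
bounded, this is a program, and its matrix version is \eqref{eq:eulerX}. Each
$\hat\theta_j$ is a Lipschitz function of $a$ and the earlier products with
$\sX^\top$. So Lemma \ref{lem:transfer}(b) gives both limits.

By Lemma \ref{lem:transfer}(a), the coordinates of
$\sX\hat\theta_j-\sW\hat\theta_j$ are linear combinations of those of
$\hat z_rf_\delta(\sX\hat\theta_r)$ with $r<j$. The range of $\sW$ is
$\cF_0$-measurable, so the measurability claim follows by induction.
\end{proof}

\section{Discretization error of SGD, SME, and the limit}\label{app:euler}

Let $\cE=\{\|\X\|_\op\le C_X\}$, which by \eqref{eq:norm} holds almost surely for
large $n$. Write $\E_\cE[\cdot]=\E[\1_\cE\,\cdot]$. Iteration indices satisfy
$\ell\le T/\tau$. Theorem \ref{thm:main} will follow from Lemma \ref{lem:discrete}
and the next estimate.

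\begin{lem}\label{lem:euler}
There is a constant $C$, not depending on $\delta$, such that
\[\sup\|\theta^t-\hat\theta_j\|_{L^2}^2\le C\delta,\qquad
\limsup_{n\to\infty}\,\sup\frac{\|\btheta^t-\hat\btheta_j\|^2}{d}\le C\delta
\quad\text{almost surely},\]
where the suprema are over $0\le j<M$ and $t\in[j\delta,(j+1)\delta]$.
\end{lem}

\subsection{An almost sure It\^o inequality}

Let $\zeta_1,\ldots,\zeta_n$ be the entries of one weight vector. Then
$\E\zeta_i=\tau$ and $\E\zeta_i^2\lesssim\tau$. Moreover, for every $c\in\R^n$,
\begin{equation}\label{eq:onestep}
\E\Big|\sum_ic_i(\zeta_i^q-\E\zeta_i^q)\Big|^p\lesssim\tau\|c\|^p,
\qquad q\in\{1,2\},\quad p\in\{2,4\}.
\end{equation}
For SME, the summands are independent and centered, with $p$th moments
$O(\tau|c_i|^p)$, so \eqref{eq:rosenthal} applies. For SGD, the sum is a bounded
multiple of $\sum_{i\in S}(c_i-\bar c)$, where $\bar c$ is the mean of the $c_i$.
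By Hoeffding's comparison (Appendix \ref{app:ineq}) we may sample $S$ with
replacement. We then have $\kappa$ independent centered summands whose $p$th moments
add up to $O((\kappa/n)\sum_i|c_i|^p)$. Since $\kappa/n\lesssim\tau$,
\eqref{eq:rosenthal} applies again.

\begin{lem}\label{lem:ito}
Let $\bF_r\in\R^{n\times k}$, with rows $F_{r,i}$, be a function of
$\X,\bzeta_0,\ldots,\bzeta_{r-1}$. Put
\[\bI_\ell=\bI_\ell(\bF)=\X^\top\sum_{r<\ell}\bzeta_r\odot\bF_r.\]
\begin{enumerate}[(a)]
\item $\E_\cE\|\bI_\ell\|^8\lesssim\tau\sum_{r<\ell}\E_\cE\|\bF_r\|^8$. This holds for
any matrix $\X$ independent of the weights.
\item If $\max_r\sum_i\E_\cE\|F_{r,i}\|^8=O(n)$, then almost surely and uniformly in
$\ell$,
\[\|\bI_\ell\|^2\le C\tau\sum_{r<\ell}\|\bF_r\|^2+o(n),\]
where $C$ does not depend on $\bF$.
\end{enumerate}
\end{lem}
\begin{proof}
On $\cE$,
\[\|\bI_{r+1}\|^2-\|\bI_r\|^2\le\sum_i\Big(2\zeta_{r,i}
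\big\langle(\X\bI_r)_i,F_{r,i}\big\rangle+C_X^2\zeta_{r,i}^2\|F_{r,i}\|^2\Big).\]
Given $\X$ and the past, the right side has mean
$O(\tau\|\bI_r\|^2+\tau\|\bF_r\|^2)$. Subtract this mean and sum over $r<\ell$ to get
a martingale $Q_\ell$, and let $Q_\ell^*=\max_{r\le\ell}|Q_r|$. The discrete
Gr\"onwall inequality gives
\begin{equation}\label{eq:pathwise}
\|\bI_\ell\|^2\lesssim\tau\sum_{r<\ell}\|\bF_r\|^2+Q_\ell^*.
\end{equation}
Each increment of $Q$ is a sum of two forms as in \eqref{eq:onestep}, with
$\|c\|\lesssim\max_i\|F_{r,i}\|\,(\|\bI_r\|+\|\bF_r\|)$. So \eqref{eq:rosenthal} and
Cauchy--Schwarz give
\begin{equation}\label{eq:Q}
\E_\cE(Q_\ell^*)^4\lesssim\tau\sum_{r<\ell}\E_\cE\Big[\max_i\|F_{r,i}\|^4
\big(\|\bI_r\|+\|\bF_r\|\big)^4\Big].
\end{equation}

For (a), use $\max_i\|F_{r,i}\|\le\|\bF_r\|$. Then \eqref{eq:pathwise} and
\eqref{eq:Q} give
$\E_\cE\|\bI_\ell\|^8\lesssim\tau\sum_{r<\ell}\E_\cE(\|\bI_r\|^8+\|\bF_r\|^8)$, and
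Gr\"onwall's inequality applies.

For (b), we have $\E_\cE\max_i\|F_{r,i}\|^8=O(n)$ and, by H\"older's inequality,
$\E_\cE\|\bF_r\|^8=O(n^4)$. By (a), also $\E_\cE\|\bI_r\|^8=O(n^4)$. Cauchy--Schwarz in
\eqref{eq:Q} now gives $\E_\cE(Q^*_{\lfloor T/\tau\rfloor}/n)^4=O(n^{-3/2})$. This is
summable, so $Q^*_{\lfloor T/\tau\rfloor}=o(n)$ almost surely, and
\eqref{eq:pathwise} concludes the proof.
\end{proof}

A leave-one-out comparison, as in \cite{FW26}, supplies the hypothesis of part (b).

\begin{lem}\label{lem:loo}
We have $\max_\ell\sum_i\E_\cE\|f(\X\bnu_\ell)_i\|^8=O(n)$.
\end{lem}
\begin{proof}
Fix $i$. Let $\X'$ be $\X$ with row $i$ set to zero, let $\bnu'$ solve \eqref{eq:nu}
with $\X'$ and the same weights, and let $\cE'=\{\|\X'\|_\op\le C_X\}\supset\cE$.
By Lemma \ref{lem:ito}(a) and the linear growth of $f$ and $g$,
\[\E_{\cE'}\|\bnu'_\ell\|^8\lesssim n^4+\tau\sum_{r<\ell}\E_{\cE'}\|\bnu'_r\|^8,
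\qquad\text{so}\qquad\E_{\cE'}\|\bnu'_\ell\|^8\lesssim n^4.\]
The row $\x_i$ is independent of $(\bnu',\cE')$, and \eqref{eq:rosenthal} gives
$\E\|\x_i^\top\btheta\|^8\lesssim d^{-4}\|\btheta\|^8$ for fixed $\btheta$. Hence
$\rho_\ell=\|f(\X\bnu'_\ell)_i\|$ satisfies $\E_\cE\rho_\ell^8\lesssim1+|\eps_i|^8$.

Subtracting the two recursions gives
\[\bnu'_\ell-\bnu_\ell=\bI_\ell(\bF)+\tau\sum_{r<\ell}\eta_r
\big(g(\bnu_r)-g(\bnu'_r)\big),\qquad
\bF_r=\eta_r\big(f(\X\bnu_r)-\1_{[n]\setminus\{i\}}\odot f(\X\bnu'_r)\big).\]
On $\cE$ we have $\|\bF_r\|\lesssim\|\bnu_r-\bnu'_r\|+\rho_r$. So Lemma
\ref{lem:ito}(a) and Gr\"onwall's inequality give
$\E_\cE\|\bnu_\ell-\bnu'_\ell\|^8\lesssim1+|\eps_i|^8$. Finally,
$\|f(\X\bnu_\ell)_i\|\lesssim\rho_\ell+\|\bnu_\ell-\bnu'_\ell\|$ on $\cE$, and
$\sum_i(1+|\eps_i|^8)=O(n)$.
\end{proof}

\subsection{The Euler estimate}

\begin{proof}[Proof of Lemma \ref{lem:euler}]
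We prove both bounds at once, using the following dictionary. In the matrix case a
sequence $\bF_\ell$ is identified with the step function
$y^s=\bF_{\lfloor s/\tau\rfloor}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
& matrix case & operator case\\ \hline
$X$, \ $\nu^t$, \ $\hat\nu_j$ &
$\X$, \ $\bnu_{\lfloor t/\tau\rfloor}$, \ $\hat\btheta_j$ &
$\sX$, \ $\theta^t$, \ $\hat\theta_j$\\
$\tilde\eta^t$, \ $s_j$ & $\eta_{\lfloor t/\tau\rfloor}$, \ $\tau\ell_j$ &
$\bar\eta^t$, \ $j\delta$\\
$I^t(y)$ & $\bI_{\lfloor t/\tau\rfloor}(\bF)$ &
$\bar\kappa^{-1}\sX^\top\int_0^ty^s\,\d z^s$\\
$\rms{\cdot}$ & root mean square of the rows & $\|\cdot\|_{L^2}$
\end{tabular}
\end{center}
Put $y^s=\tilde\eta^sf(X\nu^s)$, and put
$\hat y^s=\bar\eta^{j\delta}f_\delta(X\hat\nu_j)$ for $s\in[s_j,s_{j+1})$. By
\eqref{eq:nu}, \eqref{eq:operator}, and \eqref{eq:eulerX}--\eqref{eq:eulerop},
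\begin{equation}\label{eq:both}
\nu^t=\nu^0-I^t(y)-\int_0^t\tilde\eta^sg(\nu^s)\,\d s,\qquad
\hat\nu_j=\nu^0-I^{s_j}(\hat y)-\delta\sum_{r<j}\bar\eta^{r\delta}g(\hat\nu_r),
\end{equation}
where in the matrix case $t$ is a multiple of $\tau$.

Let $y'$ be any one of the finitely many integrands $y\1_{[s_j,T]}$ and $y-\hat y$.
Then
\begin{equation}\label{eq:itoboth}
\rms{I^t(y')}^2\lesssim\int_0^t\rms{y'^s}^2\d s+\delta\qquad\text{for all }t\le T.
\end{equation}
In the operator case this follows from \eqref{eq:dz}, the integrands being adapted by
Theorem \ref{thm:operator} and Lemma \ref{lem:discrete}. In the matrix case it holds
almost surely for large $n$, by Lemmas \ref{lem:ito}(b) and \ref{lem:loo} and the
boundedness of $f_\delta$. We also take $n$ so large that $\cE$ holds,
$\tau\le\delta^2$, and $|\tilde\eta^s-\bar\eta^{j\delta}|\lesssim\delta$ on
$[s_j,s_{j+1})$. The rest of the argument is deterministic.

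By \eqref{eq:both}, \eqref{eq:itoboth}, linear growth, and Gr\"onwall's inequality,
$\sup_t\rms{\nu^t}\lesssim1$. Then \eqref{eq:itoboth} with $y'=y\1_{[s_j,T]}$ gives
\begin{equation}\label{eq:increment}
\rms{\nu^t-\nu^{s_j}}^2\lesssim\delta\qquad\text{for }t\in[s_j,s_{j+1}].
\end{equation}
Let $e_j=\rms{\nu^{s_j}-\hat\nu_j}$ be the Euler error and
$c_j=\rms{(f-f_\delta)(X\hat\nu_j)}$ the clipping error. Since $f$ and $g$ are
Lipschitz, \eqref{eq:increment} gives
\begin{gather*}
\rms{y^s-\hat y^s}\lesssim\sqrt\delta+e_r+c_r\qquad\text{for }s\in[s_r,s_{r+1}),\\
\rms{\textstyle\int_{s_r}^{s_{r+1}}\tilde\eta^sg(\nu^s)\,\d s
-\delta\bar\eta^{r\delta}g(\hat\nu_r)}\lesssim\delta(\sqrt\delta+e_r).
\end{gather*}
Subtract the two equations in \eqref{eq:both} and use \eqref{eq:itoboth} with
$y'=y-\hat y$. This yields
\begin{equation}\label{eq:error}
e_j^2\lesssim\delta+\delta\sum_{r<j}(e_r^2+c_r^2).
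\end{equation}

It remains to bound $c_r$. The function $f-f_\delta$ is Lipschitz uniformly in
$\delta$, and $\|f-f_\delta\|\le\delta\|f\|^2$. In the operator case, therefore,
$c_r\lesssim e_r+\delta\|F^{r\delta}\|_{L^4}^2\lesssim e_r+\delta$ by
\eqref{eq:apriori}. So \eqref{eq:error} and Gr\"onwall's inequality give
$e_j^2+c_j^2\lesssim\delta$. In the matrix case, $c_r$ converges almost surely to its
operator counterpart, by Lemma \ref{lem:discrete}. So $c_r^2\lesssim\delta$ for large
$n$, and \eqref{eq:error} again gives $e_j^2\lesssim\delta$.

If $t\in[j\delta,(j+1)\delta]$, then $\ell_j\le\lfloor t/\tau\rfloor\le\ell_{j+1}$.
The lemma now follows from \eqref{eq:increment} and \eqref{eq:nuclose}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of probability one on which \eqref{eq:norm} holds and Lemmas
\ref{lem:discrete} and \ref{lem:euler} hold for every $\delta=T/M\le1$. Given
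$t_1,\ldots,t_m$, choose $j_1,\ldots,j_m<M$ with $t_i\in[j_i\delta,(j_i+1)\delta]$.
Replace $\btheta^{t_i}$ by $\hat\btheta_{j_i}$ and $\theta^{t_i}$ by
$\hat\theta_{j_i}$. By Lemma \ref{lem:euler}, for large $n$ this moves each side of
the first limit by $O(\sqrt{m\delta})$ in $W_2$, uniformly in the times. The same is
true for the second limit, because $\X$ and $\sX$ are bounded,
$\xi^t=\sX\theta^t$, and $w^*=\sX\theta^*$. After the replacement, both distances
tend to $0$ by Lemma \ref{lem:discrete}, for each of the finitely many choices of
$j_1,\ldots,j_m$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Classical inequalities}\label{app:ineq}

{\bf Burkholder--Rosenthal} \cite[Theorem 21.1]{Bur73}. Let $Q$ be a real martingale
with $Q_0=0$ and increments $\Delta_r$, and let $\E_r$ be the expectation given the
past before $\Delta_r$. For $p\ge2$,
\begin{equation}\label{eq:rosenthal}
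\E\max_\ell|Q_\ell|^p\le C_p\Big(\E\Big(\sum_r\E_r\Delta_r^2\Big)^{p/2}
+\sum_r\E|\Delta_r|^p\Big).
\end{equation}

{\bf Burkholder--Davis--Gundy and Kunita} \cite[Theorem 2.11]{Kun04}. For predictable
$y$ and $p\ge2$,
\begin{equation}\label{eq:kunita}
\E\Big\|\int_0^ty^s(\d z^s-\bar\kappa\,\d s)\Big\|^p\le C_{p,\bar\kappa}
\Big(\E\Big(\int_0^t\|y^s\|^2\d s\Big)^{p/2}+\E\int_0^t\|y^s\|^p\d s\Big).
\end{equation}
The last term is not needed in the Brownian case.

\medskip
{\bf Hoeffding's comparison} \cite[Theorem 4]{Hoe63}. For a sample of given size from a
finite population, the mean of a continuous convex function of the sample sum is no
larger without replacement than with replacement.

\medskip
{\bf Bounded differences} \cite{McD89}. If $Z$ is a function of independent variables,
and changing the $r$th variable changes $Z$ by at most $c_r$, then
\begin{equation}\label{eq:mcdiarmid}
\P(|Z-\E Z|>t)\le2\exp\Big(-2t^2\Big/\sum_rc_r^2\Big).
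\end{equation}

{\bf Norm of the data matrix.} There is a constant $C_X$ such that
\begin{equation}\label{eq:norm}
\|\X\|_\op\le C_X\quad\text{almost surely for all large }n.
\end{equation}
We recall the standard argument. For independent centered entries, Lata{\l}a's theorem
\cite{Lat05} states that
\[\E\|\X\|_\op\lesssim\max_i\Big(\sum_j\E x_{ij}^2\Big)^{1/2}
+\max_j\Big(\sum_i\E x_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E x_{ij}^4\Big)^{1/4},\]
which is $O(1)$ here. Let $\tilde\X$ be $\X$ with the entries exceeding $n^{-1/4}$ in
absolute value set to zero. By the moment bounds, $\tilde\X=\X$ almost surely for
large $n$, and $\E\|\X-\tilde\X\|\to0$. Talagrand's inequality \cite{Tal96} states
that a convex $1$-Lipschitz function of independent variables bounded by $b$ exceeds
its median by $t$ with probability at most $4e^{-t^2/(16b^2)}$. Applying it to
$\|\tilde\X\|_\op$ with $b=n^{-1/4}$ and $t=1$ gives \eqref{eq:norm}.

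\end{document}
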